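# Optimal Numbers of Gradient, Proximal and Fixed Point Evaluations for Bilevel Optimization Problems with Demimetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a smooth strongly convex function, with condition number $\kappa$, subject to demimetric fixed point constraints and split minimization constraints. Accuracy is measured by the excess of the upper-level value and by two lower-level residuals. We determine, up to absolute constants, the dimension-free worst-case numbers of gradient, fixed point and proximal evaluations. One deterministic method, given the constants of the problem, attains all three at once. For at least two mappings, sufficiently large $\kappa$ and sufficiently small tolerances, no randomized method can reduce the order of one count, whatever finite budgets it has for the other two. With nonexpansive mappings, the upper level needs on the order of $\sqrt\kappa\log(1/\varepsilon)$ gradients. With quasi-nonexpansive mappings whose Lipschitz constant may exceed one by any fixed amount, it needs on the order of $\kappa\log(1/\varepsilon)$ once the fixed point tolerance is small enough, so acceleration is impossible. We find the whole transition between these regimes.

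**Keywords:** bilevel problem; demimetric mapping; proximal method; inertial method; oracle complexity

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, let $h$ be $\sigma$-strongly convex with an $L$-Lipschitz gradient, and put $\kappa=L/\sigma$. The gradient–projection algorithm solves

$$\min h(x)\quad\text{s.t. } x\in C \tag{1}$$

to accuracy $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ gradients. Nesterov's inertial method lowers this to $O(\sqrt\kappa\log(1/\varepsilon))$, which is optimal [1,2]. Both methods project onto $C$. When $C$ is known only as the fixed point set of a quasi-nonexpansive mapping, the projection can be replaced by an evaluation of that mapping [3].

The *split feasibility problem* [4] adds a constraint $Ax\in Q$ in a second space. It is usually solved by the CQ algorithm [5], whose step sizes can be chosen without knowing $\|A\|$ [6]. Linear rates are available under regularity conditions [7].

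In a *simple bilevel problem*, $C$ is the set of minimizers of another convex function. Rates for this problem were obtained in [8], and accelerated methods in [9,10].

Yimer, Kumam and Gebrie [11] combined these models in the problem

$$\min h(x)\quad\text{s.t. } x\in\Omega:=\Big\{x\in\bigcap_{i=1}^N\operatorname{Fix}U_i:\ Ax\in\bigcap_{j=1}^M\arg\min g_j\Big\}. \tag{2}$$

Here $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, each $g_j$ is convex, and each $U_i$ is demimetric. A mapping $U$ with a fixed point is *$\omega$-demimetric* [12], where $\omega<1$, if

$$\langle x-z,x-Ux\rangle\ge\tfrac{1-\omega}{2}\|x-Ux\|^2\qquad\text{for all } x \text{ and all } z\in\operatorname{Fix}U. \tag{3}$$

They proved strong convergence of an inertial proximal gradient algorithm and observed a benefit from inertia numerically. This leaves open how much any method can accelerate (2), and what it costs to admit all demimetric mappings.

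We answer both questions. Let $\varepsilon_0,\varepsilon_1,\varepsilon_2$ be the tolerances for the upper-level value, the fixed point residual and the proximal residual. Let $B\ge\|A\|$, let $R$ be the initial radius in Assumption 1 below, and put

$$a=\frac{R}{\varepsilon_1},\qquad c=\frac{BR}{\varepsilon_2},\qquad J=\Big\lceil\log_4\frac{\sigma R^2}{\varepsilon_0}\Big\rceil. \tag{4}$$

The mappings are graded by $\eta\in[0,1]$. For $\eta<1$, we require $\omega_iI+(1-\omega_i)U_i$ to be $(1+\eta)$-Lipschitz. For $\eta=1$, we impose no such requirement. Thus $\eta=0$ covers nonexpansive mappings and strict pseudocontractions, while $\eta=1$ is the class of [11]. We show that the optimal numbers of gradient, fixed point and proximal evaluations have the orders

$$\mathcal N_h=\sum_{j=0}^{J-1}\sqrt\kappa\,\min\{\sqrt\kappa,\,1+2^{-j}\sqrt\eta\,a\},\qquad
\mathcal N_U=a^2,\qquad
\mathcal N_g=c\,\min\{c,\,1+\sqrt\eta\,a\}. \tag{5}$$

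Theorem 2 attains all three with one method that knows the problem constants. Theorem 3 gives matching lower bounds for $N\ge2$ and sufficiently large $a,c,\kappa,J$. They hold for randomized methods with prescribed finite budgets, in sufficiently high dimension. The extreme cases are as follows.

| Evaluations | $\eta=0$ | $\eta>0$ and $\varepsilon_1\le\sqrt\eta\,\min\{\sqrt{\varepsilon_0/L},\ \varepsilon_2/B\}$ |
|---|---|---|
| gradient | $\sqrt\kappa\,J$ | $\kappa J$ |
| proximal | $c$ | $c^2$ |
| fixed point | $a^2$ | $a^2$ |

The feasible set is convex in both columns. Informally, acceleration is lost because it relies on averaging, and approximate fixed points can be averaged safely only over distances of order $\varepsilon_1/\sqrt\eta$.

The closest earlier results concern sliding methods [13–15]. In particular, Kovalev and Borodich [15] treat a fixed number of smooth convex functions and monotone Lipschitz operators, and evaluate each term a number of times governed by its own Lipschitz constant. Formula (5) shows that this separation holds for (2) at $\eta=0$ and fails for every $\eta>0$. The complexity of a single fixed point equation is studied in [16] for nonexpansive mappings and in [17] for mildly expansive ones. We know of no published matching bounds for (2).

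Our method uses the recursive change of variables of [15], an extragradient correction as in [18], Halpern's anchoring [19], and lower estimates of the kind used in [20,21]. The lower bounds use chains on hidden random directions [2,22]. Gated chains, and convex chains placed between gates, come from lower bounds for nonconvex problems [23–25]. Here the gates must be realized by an almost nonexpansive mapping with a convex fixed point set.

## 2. Preliminary

We write $t_+=\max\{t,0\}$. The notation $X\lesssim Y$, or $X=O(Y)$, means that $X$ is at most an absolute constant times $Y$. Standard facts from convex analysis can be found in [26].

**Definition 1.** A mapping $U$ is *demiclosed* if $x_n\rightharpoonup x$ and $\|x_n-Ux_n\|\to0$ imply $Ux=x$.

Nonexpansive mappings, including proximal mappings, are demiclosed. If $g$ is proper, convex and lower semicontinuous, and $\lambda>0$, then $w\mapsto\min_p\{\lambda g(p)+\frac12\|w-p\|^2\}$ is convex with nonexpansive gradient $I-\operatorname{prox}_{\lambda g}$.

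**Lemma 1.** *Let $F=\frac{1-\omega}2(I-U)$ and $V=I-2F$.*

*(i) Inequality (3) is equivalent to $\langle Fx,x-z\rangle\ge\|Fx\|^2$, and also to $\|Vx-z\|\le\|x-z\|$.*

*(ii) If $V$ is $(1+\eta)$-Lipschitz with $0\le\eta\le1$, then*
$$\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2-\eta\|x-y\|^2.$$

**Proof.** Multiply (3) by $(1-\omega)/2$, and use
$$\|Vx-Vy\|^2=\|x-y\|^2-4\langle Fx-Fy,x-y\rangle+4\|Fx-Fy\|^2$$
together with $(1+\eta)^2-1\le4\eta$. □

**Lemma 2.** *Let $0=b_0<\dots<b_k=1$ and $d_j=b_j-b_{j-1}$. Given points $p_0=v,p_1,\dots,p_k$, put*
$$v_j=\frac{(1+b_{j-1})p_{j-1}+d_jv}{1+b_j}.$$
*Then, for every $u$,*
$$\sum_{j=1}^k\frac{1+b_j}2\big(\|v_j-u\|^2-\|p_j-u\|^2\big)+\frac12\sum_{j=1}^kd_j\|v_j-v\|^2\le\|v-u\|^2-\|p_k-u\|^2. \tag{6}$$

**Proof.** The variance identity for the weighted mean $v_j$ gives
$$(1+b_j)\|v_j-u\|^2+d_j\|v_j-v\|^2\le(1+b_{j-1})\|p_{j-1}-u\|^2+d_j\|v-u\|^2.$$
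Sum over $j$ and divide by two. □

**Lemma 3.** *Draw $T<d$ orthonormal vectors uniformly in $\mathbb R^d$. Suppose that a randomized procedure accesses them only by adaptively* opening *(reading) them one at a time, and that it* marks *at most $n$ points of the unit ball. With probability at least $1-nT/(\gamma^2(d-T))$, every marked point $z$ satisfies $|\langle z,u\rangle|\le\gamma$ for every vector $u$ that was unopened when $z$ was marked.*

**Proof.** Conditionally on the history, an unopened vector is uniform on the unit sphere of the orthogonal complement of the opened vectors. Hence $\mathbb E\langle z,u\rangle^2\le1/(d-T)$. Apply Markov's inequality and a union bound. □

## 3. Main Results

We take the origin as the starting point, fix $\lambda>0$, and write
$$F_i=\tfrac{1-\omega_i}2(I-U_i),\qquad F=\frac1N\sum_{i=1}^NF_i,\qquad \ell_1=h(0)-\frac{\|\nabla h(0)\|^2}{2\sigma}.$$

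**Assumption 1.** *The data of (2) satisfy the following conditions.*

- **A1.** *$\|A\|\le B$.*
- **A2.** *$h$ is $\sigma$-strongly convex and $\nabla h$ is $L$-Lipschitz.*
- **A3.** *Each $U_i$ is $\omega_i$-demimetric and demiclosed. A number $\eta\in[0,1]$ is given, and if $\eta<1$, each $I-2F_i$ is $(1+\eta)$-Lipschitz.*
- **A4.** *Each $g_j$ is proper, convex and lower semicontinuous.*
- **A5.** *$\Omega\ne\emptyset$, and the optimal value $h^*$ satisfies $h^*-\ell_1\le\sigma R^2/2$.*

Since $\Omega$ is closed and convex, (2) has a unique solution $\bar x$. For $h=\frac12\|\cdot\|^2$, condition A5 says that $\|\bar x\|\le R$. Define the residuals by
$$r(x)^2=\frac1N\sum_{i=1}^N\|F_ix\|^2,\qquad s(x)^2=\frac1M\sum_{j=1}^M\|(I-\operatorname{prox}_{\lambda g_j})Ax\|^2.$$

**Definition 2.** A point $x$ is an *$\varepsilon$-solution* if $h(x)\le h^*+\varepsilon_0$, $r(x)\le\varepsilon_1$ and $s(x)\le\varepsilon_2$.

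This one-sided notion corresponds to the weak optimal solutions of [9]. As the tolerances vanish, such points converge in norm.

**Lemma 4.** *Under Assumption 1, if $\limsup h(y_n)\le h^*$, $r(y_n)\to0$ and $s(y_n)\to0$, then $y_n\to\bar x$.*

**Proof.** The sequence is bounded by A2, and its weak cluster points lie in $\Omega$ by demiclosedness. Optimality of $\bar x$ therefore gives $\liminf\langle\nabla h(\bar x),y_n-\bar x\rangle\ge0$. Now use
$$\tfrac\sigma2\|y_n-\bar x\|^2\le h(y_n)-h^*-\langle\nabla h(\bar x),y_n-\bar x\rangle.\qquad\square$$

We count three kinds of calls.

- A *gradient call* returns $h(x)$ and $\nabla h(x)$.
- A *fixed point call* returns $U_1x,\dots,U_Nx$.
- A *proximal call* applies $A$ or $A^*$ once, or returns the points $\operatorname{prox}_{\lambda g_j}w$ and the values of $g_j$ at them, for all $j$.

A *method* knows $\sigma,L,B,R,\eta,\omega_i$ and the tolerances. It chooses its calls and its output as measurable functions of the earlier answers and, possibly, a random seed. It has *budget* $(n_h,n_U,n_g)$ if it never exceeds these numbers of calls of the three kinds.

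Put
$$f(x)=\frac1M\sum_{j=1}^M\Big(\min_p\big\{\lambda g_j(p)+\tfrac12\|Ax-p\|^2\big\}-\lambda\min g_j\Big).$$
This function is convex with a $B^2$-Lipschitz gradient. Three proximal calls give $\nabla f(x)$, $s(x)$, and $f(x)$ up to a fixed additive constant, which will never be needed. From the definitions and Lemma 1,

$$\begin{gathered}f(\bar x)=0,\qquad 2f(x)\ge s(x)^2,\qquad s(x)\le B\|x-\bar x\|,\\ \|Fx\|\le r(x)\le\|x-\bar x\|,\qquad\langle Fx,x-\bar x\rangle\ge r(x)^2.\end{gathered}\tag{7}$$

### 3.1. A Recursive Proximal Step

A *component of size at most $\Lambda$* is a convex function $\psi:H_1\to\mathbb R$ with convex models $\psi(\cdot\,;v)$ satisfying

$$\psi(z;v)\le\psi(z)\le\psi(z;v)+\Lambda\|z-v\|^2. \tag{8}$$

A value or a model must cost $O(1)$ calls of one kind. Our models will be affine functions or positive parts of affine functions. For $\beta>0$, the function $z\mapsto\beta\psi(tz+w)$ is a component of size at most $\beta t^2\Lambda$.

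A *task* is a triple $(\Phi,W,v)$, where $W\ge0$, $v\in H_1$, and $\Phi$ is a sum of at most two terms. Each term is a component or a model that has already been computed. Let $0<\theta\le1$.

A *type I solution with constant $\theta$* consists of a point $p$ and a finitely supported random point $Z$, with mean $y$, such that for all $u$,

$$\Phi(y)-\Phi(u)+W\,\mathbb E\big[\langle FZ,Z-u\rangle-\tfrac12r(Z)^2\big]+\theta\,\mathbb E\|Z-v\|^2\le\|v-u\|^2-\|p-u\|^2. \tag{9}$$

The expectation only denotes a weighted average. The algorithm is deterministic and returns just $y$ and $p$.

A *type II solution with constant $\theta$* is a pair $(y,p)$ such that

$$\Phi(y)-\Phi(\bar x)+\theta\big(Wr(y)^2+\|y-v\|^2\big)\le\|v-\bar x\|^2-\|p-\bar x\|^2. \tag{10}$$

**Lemma 5.** *Under Assumption 1, the following rules solve the task $(\Phi,W,v)$. In (R1)–(R5), the solutions used as input have constant $\theta$.*

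**(R0)** *If $W=0$ and $\Phi$ contains no component, then $Z=p=\arg\min\{\Phi+\|\cdot-v\|^2\}$ is a type I solution with constant $1$.*

**(R1) Linearization.** *Replace a component $\psi$ of size at most $\theta/2$ by $\psi(\cdot\,;v)$. A solution of the new task solves the original one, with the same type and constant $\theta/2$.*

**(R2) Fixed point step.** *Let $W\le\theta/2$, and take a type I solution of $(\Phi,0,v)$ with mean $y$ and point $p'$. Then $Z=y$ and $p=p'-\frac W2Fy$ form a type I solution with constant $\theta/2$.*

**(R3) Inertial split.** *Use Lemma 2 with $b_j=j^2/k^2$, and put $q_0=v$. For $j=1,\dots,k$, define $T_jz=(b_{j-1}q_{j-1}+d_jz)/b_j$, take a type I solution $(Z_j,p_j)$ of*
$$\Big(\frac{2b_j}{1+b_j}\,\Phi\circ T_j,\ \frac{2d_j}{1+b_j}\,W,\ v_j\Big),$$
*and set $q_j=T_j(\mathbb EZ_j)$. The mixture $Z$ of the $Z_j$ with weights $d_j$, together with $p_k$, is a type I solution with constant $\theta/4$. In the subtasks, sizes are multiplied by at most $(4/k)^2$ and $W$ by at most $4/k$.*

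**(R4) Conversion.** *Suppose that $W=0$, or that $Z$ is constant, or that $\eta<1$ and $\eta W\le1$. Then a type I solution gives a type II solution $(y,p)$ with constant $\theta/6$.*

**(R5) Selection split.** *Use Lemma 2 with $b_j=j/k$. Take successive type II solutions $(y_j,p_j)$ of*
$$\Big(\frac{2d_j}{1+b_j}\,\Phi,\ \frac{2d_j}{1+b_j}\,W,\ v_j\Big).$$
*Let $y$ be a point $y_j$ minimizing $\Phi(y_j)+\frac\theta4(Wr(y_j)^2+\|y_j-v\|^2)$. Then $(y,p_k)$ is a type II solution with constant $\theta/4$. In the subtasks, sizes and $W$ are multiplied by at most $4/k$.*

**Proof.** Rule (R0) follows from strong convexity. Rule (R1) follows from (8) and $\|y-v\|^2\le\mathbb E\|Z-v\|^2$.

For (R2), taking $u=y$ in (9) for the task $(\Phi,0,v)$ gives $\|p'-y\|\le\|v-y\|$. Since $W\le1$,
$$\begin{aligned}\|p-u\|^2&=\|p'-u\|^2-W\langle Fy,y-u\rangle+W\langle Fy,y-p'\rangle+\tfrac{W^2}4\|Fy\|^2\\&\le\|p'-u\|^2-W\langle Fy,y-u\rangle+\tfrac W2r(y)^2+W\|v-y\|^2.\end{aligned}$$
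Combine this with (9) for $(\Phi,0,v)$.

For (R3), multiply (9) for the $j$th subtask by $(1+b_j)/2$. By convexity,
$$b_j\Phi(T_ju)\le b_{j-1}\Phi(q_{j-1})+d_j\Phi(u).$$
The function terms therefore sum to at least $\Phi(q_k)-\Phi(u)$, and $q_k=\mathbb EZ$. The terms containing $W$ sum to the one required in (9). After applying (6), the remaining terms on the left are at least
$$\frac\theta2\sum_jd_j\big(\mathbb E\|Z_j-v_j\|^2+\|v_j-v\|^2\big)\ge\frac\theta4\,\mathbb E\|Z-v\|^2.$$
The scaling claims follow from $d_j\le2/k$ and $d_j^2/b_j\le4/k^2$.

For (R5), the same summation gives
$$\frac1k\sum_j\Big[\Phi(y_j)-\Phi(\bar x)+\frac\theta4\big(Wr(y_j)^2+\|y_j-v\|^2\big)\Big]\le\|v-\bar x\|^2-\|p_k-\bar x\|^2.$$
The smallest bracket is at most the average.

For (R4), put $X=W\,\mathbb Er(Z)^2$ and $Y=\mathbb E\|Z-v\|^2=\|y-v\|^2+\mathbb E\|Z-y\|^2$. Taking $u=\bar x$ in (9) and using (7) gives
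$$\Phi(y)-\Phi(\bar x)+\tfrac12X+\theta Y\le\|v-\bar x\|^2-\|p-\bar x\|^2.$$
It suffices to prove $Wr(y)^2\le3X+2Y$, which is clear in the first two cases. In the third, take $u=y$ in (9). Since $\mathbb E(Z-y)=0$,
$$W\,\mathbb E\langle FZ-Fy,Z-y\rangle\le\tfrac12X+\|v-y\|^2.$$
Lemma 1(ii) and $\eta W\le1$ now give $\frac WN\sum_i\mathbb E\|F_iZ-F_iy\|^2\le\frac12X+Y$. Finally, use $\|F_iy\|^2\le2\|F_iZ\|^2+2\|F_iZ-F_iy\|^2$. □

The following algorithm splits a task until its cheapest part can be removed. Set $\theta_0=2^{-15}$.

---

**Algorithm 1:** Recursive proximal step.

**Initialization:** Each task carries a size bound $\Lambda_\psi$ for each component and a bound $\overline W\ge W$. Initially $\overline W=W$. Start in the outer stage.

**Outer stage (type II).** The *loads* are the numbers $\Lambda_\psi$ and $\eta\overline W$. Use the first applicable step.

- **Step 1.** If $\eta\overline W\le\theta_0$, solve the task by the inner stage and apply (R4).
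- **Step 2.** If a component has load at most $\theta_0$, apply (R1) to it.
- **Step 3.** Apply (R5) with $k=\lceil4\mu/\theta_0\rceil$, where $\mu$ is the smallest load. Multiply all bounds by $4/k$.

**Inner stage (type I).** The *loads* are the numbers $\sqrt{\Lambda_\psi}$ and, if $W>0$, also $\overline W$. Use the first applicable step.

- **Step 4.** If there is no load, apply (R0).
- **Step 5.** If $0<\overline W\le\theta_0$, apply (R2), with $\overline W=0$ in the subtask.
- **Step 6.** If a component has load at most $\theta_0$, apply (R1) to it.
- **Step 7.** Apply (R3) with $k=\lceil4\mu/\theta_0\rceil$, where $\mu$ is the smallest load. Multiply all loads by $4/k$.

Except in Step 1, subtasks are solved recursively in the same stage.

---

**Remark 1.** In our use of (R0), $\Phi$ is an affine function plus the positive part of another, so the minimizer has a closed form. Rule (R3) is an anchored version of Nesterov's inertial scheme, written with the change of variables of [15]. Rule (R5) selects one candidate because an average might have a large residual.

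**Lemma 6.** *Algorithm 1 returns a type II solution with constant $\theta_0$. It makes $O(1+W)$ fixed point calls, and none if $W=0$. A component with initial size bound $\Lambda$ causes*
$$O\Big(\sqrt{(1+\Lambda)\min\{1+\Lambda,\,1+\eta W\}}\Big)$$
*calls of its own kind.*

**Proof.** All tasks at the same depth have the same bounds and are treated by the same rule. After a split, the smallest load is at most $\theta_0$, so the next rule is (R1), (R2) or (R4). On a branch, these occur at most twice, once and once, respectively. Hence there are at most four splits, and every constant is at least $(4^4\cdot2^3\cdot6)^{-1}>2\theta_0$. This justifies each use of (R1) and (R2).

If $\eta<1$, Step 1 satisfies the third condition of (R4). If $\eta=1$, either $W=0$ or the inner stage begins with (R2), which makes $Z$ constant. Thus (R4) is also justified.

A split multiplies the number of tasks by $k$ and each load by $4/k$, and leaves each load at least $\theta_0/2$. Consequently:

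(∗) If a task begins a stage with a load $\mu_0$, it has $O(1+\mu_0)$ descendants at every depth of that stage at which this load is still present.

Let $K$ tasks enter the inner stage. By (∗), $K\lesssim1+\eta W$. Their bounds are $O(W/K)$ and, for a surviving component, $O(\Lambda/K)$.

Charge the evaluations in (R5) to the subtasks. Each task then causes $O(1)$ calls for each component it contains, and $O(1)$ fixed point calls if its weight is positive. The number of fixed point calls is thus $O(K(1+W/K))=O(1+W)$.

Put $K_\psi=\min\{1+\Lambda,1+\eta W\}$. By (∗), the component $\psi$ occurs in $O(K_\psi)$ outer tasks. If it survives, then $K\lesssim K_\psi$, and it occurs in $O(K(1+\sqrt{\Lambda/K}))$ inner tasks. Both counts are $O(\sqrt{(1+\Lambda)K_\psi})$. □

### 3.2. The Bilevel Algorithm

---

**Algorithm 2:** Proximal gradient algorithm with lower estimates.

**Initialization:** Put $x_1=-\nabla h(0)/\sigma$ and $n=1$, with $\ell_1$ as above.

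**Step 1.** Choose $W_n,\tau_n\ge0$ and form
$$\Phi_n=\frac{\theta_0}\sigma\Big(h-\frac\sigma2\|\cdot-x_n\|^2-\ell_n\Big)_++2\theta_0\tau_nf. \tag{11}$$

**Step 2.** Apply Algorithm 1 to $(\Phi_n,W_n,x_n)$ with size bounds $\kappa$ and $\tau_nB^2$. Call the result $(y_n,x_{n+1})$.

**Step 3.** Put $\ell_{n+1}=\ell_n+\theta_0\Gamma_n/4$, where
$$\Gamma_n=(h(y_n)-\ell_n)_++\sigma\big(W_nr(y_n)^2+\tau_ns(y_n)^2+\|y_n-x_n\|^2\big). \tag{12}$$

**Step 4.** Increase $n$ by one and return to Step 1.

---

Terms with a zero coefficient are omitted and cost no calls. The function inside the positive part in (11) is convex. Linearizing it, and linearizing $f$, gives models (8) with the stated size bounds.

**Lemma 7.** *Under Assumption 1, for every $n$,*
$$\frac\sigma2\|x_n-\bar x\|^2\le h^*-\ell_n. \tag{13}$$

**Proof.** For $n=1$, this is the strong convexity inequality at the origin. If (13) holds for $n$, then
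$$\Phi_n(\bar x)+\|x_n-\bar x\|^2=\frac{\theta_0}\sigma\Big(h^*-\ell_n-\frac\sigma2\|x_n-\bar x\|^2\Big)+\|x_n-\bar x\|^2\le\frac2\sigma(h^*-\ell_n).$$
By (7), we also have
$$\Phi_n(y_n)\ge\frac{\theta_0}\sigma(h(y_n)-\ell_n)_+-\frac{\theta_0}2\|y_n-x_n\|^2+\theta_0\tau_ns(y_n)^2.$$
Insert both estimates in (10) and multiply by $\sigma/2$ to obtain (13) for $n+1$. □

**Theorem 1.** *Under Assumption 1, if $\liminf W_n>0$ and $\liminf\tau_n>0$, then $\{x_n\}$ and $\{y_n\}$ converge strongly to the solution of (2).*

**Proof.** By (13), $\ell_n\le h^*$, so $\sum\Gamma_n<\infty$. By (12), the sequence $\{y_n\}$ satisfies the hypotheses of Lemma 4, and $\|y_n-x_n\|\to0$. □

**Theorem 2.** *Let Assumption 1 hold and let $a,c,J\ge1$. There is a deterministic method that returns an $\varepsilon$-solution using, simultaneously, $O(\mathcal N_h)$ gradient calls, $O(\mathcal N_U)$ fixed point calls and $O(\mathcal N_g)$ proximal calls.*

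**Proof.** Run Algorithm 2 in rounds $j=0,1,\dots$, with $\varrho_j=2^{-j}R$, according to the following schedule.

- In round $j$, use $W_n=\varrho_j^2/\varepsilon_1^2$ and $\tau_n=\varrho_j^2/\varepsilon_2^2$, unless these have been switched off.
- End the round when $\Gamma_n\le\sigma\varrho_j^2$. The point $y_n$ then becomes the *incumbent* $\hat y$.
- After the first round with $\varrho_j\le\theta_0\varepsilon_1$, switch $W_n$ permanently to zero. After the first round with $B\varrho_j\le\theta_0\varepsilon_2$, do the same with $\tau_n$.
- Stop after any iteration at which an incumbent exists and $h(\hat y)\le\ell_{n+1}+\varepsilon_0$.

The *finalists* are the last incumbent and the incumbents at the moments of switching. There are at most three. Among those with $r\le\varepsilon_1$ and $s\le\varepsilon_2$, return one with the least value of $h$.

**Claim 1:** *The stated counts hold.*

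By (12), the incumbent produced in round $j$ satisfies $h(\hat y)\le\ell_n+\sigma\varrho_j^2$. Hence the method stops by the end of round $J$.

An iteration that does not end round $j$ increases $\ell_n$ by more than $\theta_0\sigma\varrho_j^2/4$. In round $0$, the total increase is at most $\sigma R^2/2$, by A5 and (13). In round $j\ge1$, an increase of $4\sigma\varrho_j^2$ triggers the stopping test. Each round therefore has $O(1)$ iterations.

By Lemma 6, round $j$ uses $O(\sqrt\kappa\min\{\sqrt\kappa,1+2^{-j}\sqrt\eta\,a\})$ gradient calls. Fixed point calls occur in $O(1+\log a)$ rounds, at a cost of $O(1+4^{-j}a^2)$ in round $j$. Proximal calls occur in $O(1+\log c)$ rounds, at a cost of $O((1+2^{-j}c)\min\{c,1+\sqrt\eta\,a\})$. Summing proves the claim.

**Claim 2:** *One finalist, and hence the output, is an $\varepsilon$-solution.*

Let $y_n$ be the first finalist with $h(y_n)\le h^*+\varepsilon_0$. It exists by the stopping test and (13). If $W_n>0$, the test that ended its round gives $r(y_n)\le\varepsilon_1$.

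If $W_n=0$, an earlier finalist was produced in a round $j$ with $\varrho_j\le\theta_0\varepsilon_1$, and its value exceeds $h^*$. Thus $h^*-\ell_n\le\sigma\varrho_j^2$. Now (7), (12), (13) and $\ell_{n+1}\le h^*$ give
$$r(y_n)\le\|y_n-x_n\|+\|x_n-\bar x\|\le\Big(\frac2{\sqrt{\theta_0}}+\sqrt2\Big)\varrho_j\le\frac{\varrho_j}{\theta_0}\le\varepsilon_1.$$
The same argument with $s(y_n)\le B\|y_n-\bar x\|$ gives $s(y_n)\le\varepsilon_2$. □

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $N\ge2$, $M\ge1$, $\omega_i<1$, $\eta\in[0,1]$ and $a,c,\kappa,J\ge C_0$. Suppose that a randomized method with a finite budget $(n_h,n_U,n_g)$ returns an $\varepsilon$-solution with probability at least $1/2$ on every instance of Assumption 1, in every finite dimension. Then*
$$n_h\ge\mathcal N_h/C_0,\qquad n_U\ge\mathcal N_U/C_0,\qquad n_g\ge\mathcal N_g/C_0.$$
*For $\eta=1$, the conclusion also holds with $N=1$.*

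The proof is given in Section 5.

## 4. Applications

### 4.1. Application to Minimization over Fixed Point Sets

Taking $g_j=0$ gives the minimization problem underlying the hybrid steepest descent method [3].

**Corollary 1.** *Let $g_j=0$, and let $N\ge2$ and $a,\kappa,J\ge C_0$. Among methods with finite budgets, the optimal number of gradient calls is of order $\sqrt\kappa\,J$ for nonexpansive mappings. For demiclosed, quasi-nonexpansive, $(1+\eta)$-Lipschitz mappings with $0<\eta\le1$, it is of order $\kappa J$ whenever $L\varepsilon_1^2\le\eta\varepsilon_0$.*

**Proof.** For $j<J$ we have $2^{-j}R\ge\sqrt{\varepsilon_0/\sigma}$. The last condition therefore gives $2^{-j}\sqrt\eta\,a\ge\sqrt\kappa$. Apply Theorems 2 and 3. The instances used for gradient calls in Section 5 have $g_j=0$ and $(1+\eta)$-Lipschitz mappings, also when $\eta=1$. □

In particular, on the class of [11] and at these tolerances, no choice of inertia improves the order of the gradient count of the classical gradient–projection algorithm.

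### 4.2. Application to Problems with an Unknown Operator Norm

The algorithm of [11] does not use $\|A\|$. This feature is compatible with the optimal total number of calls.

**Corollary 2.** *Let Assumption 1 hold with $a,J\ge1$, but suppose that no bound on $\|A\|$ is given. An $\varepsilon$-solution can be found with $O(\mathcal N_h+\mathcal N_U+\mathcal N_g)$ calls in total, where $c=\max\{1,\|A\|R/\varepsilon_2\}$.*

**Proof.** Run the method of Theorem 2 with a guess $B'$, never switching off $\tau_n$. This adds $O(J)=O(\mathcal N_h)$ calls. The inequality $\|A\|\le B'$ is then needed only in (R1), for the upper estimate (8) at the returned point $y$. That estimate can be tested with $O(1)$ proximal calls. If a test fails, then $B'<\|A\|$, and we restart with $2B'$.

Up to its first failed test, an attempt obeys the bounds for its own guess. An attempt without a failed test returns an $\varepsilon$-solution. Choose the first guess so that its value of $\mathcal N_g$ equals $\mathcal N_h+\mathcal N_U$. Doubling the guess multiplies $\mathcal N_g$ by a factor between two and four, so the costs sum geometrically. □

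## 5. Worst-Case Examples

We now prove Theorem 3. After rescaling, $\sigma=R=B=1$, so $\varepsilon_1=1/a$, $\varepsilon_2=1/c$ and $\varepsilon_0<4^{1-J}$. By Lemma 1(i), we may assume $\omega_i=0$, since passing from $U_i$ to $I-2F_i$ changes neither the residuals nor the information in a call.

Let $H_1=\mathbb R^d\times\mathbb R$, $H_2=\mathbb R^d\times\mathbb R^d$ and $A(x,t)=(x,x)/\sqrt2$. A function $h$ on $\mathbb R^d$ is extended to $H_1$ by adding $t^2/2$. Let $P$ be the projection onto the unit ball $\mathbb B$ of $\mathbb R^d$.

Each instance is built from uniformly random orthonormal vectors. We fix all other parameters first, then take $\gamma>0$ sufficiently small, and finally take $d$ so large that the event in Lemma 3 has probability at least $3/4$.

We simulate the method using only opened vectors, and mark $Px$ for its output $(x,t)$. On the event of Lemma 3, all simulated answers will be correct, so the simulated and true runs agree. If the output then fails to be an $\varepsilon$-solution, averaging gives a fixed instance on which the success probability is at most $1/4$.

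### 5.1. Two Constructions

**Lifting.** Given $S:\mathbb R^d\to\mathbb R^d$ and $\chi:\mathbb R^d\to[0,\infty)$, put
$$V_1(x,t)=(S(Px),\chi(Px)),\qquad V_2(x,t)=(x,0).$$
Let each $U_i$ be one of these, using each at least $N/3$ times. Then $r(x,t)^2\ge\frac1{12}((t-\chi(Px))^2+t^2)$, so

$$r(x,t)\ge\chi(Px)/5. \tag{14}$$

In our examples, $V_1$ and $V_2$ are continuous and quasi-nonexpansive, with a common fixed point. For $N=1$ and $\eta=1$, let $U_1$ apply whichever of them moves the point farther. This mapping is quasi-nonexpansive and demiclosed, its fixed points are the common ones, and (14) still holds.

**Chains.** A *chain* of length $k\ge2$ and end weight $w\ge1$ consists of orthonormal vectors $u_0,\dots,u_k$. Put $w_0=w_k=w$, $w_j=1$ otherwise, and $\xi_j(x)=\langle x,u_j\rangle/\sqrt{w_j}$. Its *links* are the half-spaces $\{\xi_{j-1}-\xi_j\le2\gamma\}$, $1\le j\le k$, with *left vector* $u_{j-1}$ and *right vector* $u_j$.

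Given mutually orthogonal chains, number all their links consecutively. Let $Q_0$ and $Q_1$ be the intersections of $\mathbb B$ with the even and the odd links, respectively. The function
$$D=\tfrac12\big(\operatorname{dist}(\cdot,Q_0)^2+\operatorname{dist}(\cdot,Q_1)^2\big)$$
is convex, has a $2$-Lipschitz gradient, and satisfies $D(Px)\le D(x)$. Links of equal parity have orthogonal normals and contain the origin. Hence

$$D(x)\ge\sum_{\text{links}}\frac{(\xi_{j-1}-\xi_j-2\gamma)_+^2}{2\nu_j},\qquad\nu_j=\frac1{w_{j-1}}+\frac1{w_j}\in[1,2], \tag{15}$$

with equality on $\mathbb B$.

A *chain call* asks for one projection onto each of $Q_0$ and $Q_1$. Initially, open the left vector of link $1$. Simulate the $i$th chain call as follows, ignoring all links numbered above $i$.

1. Compute and mark the projection for the parity opposite to that of $i$.
2. Open the right vector of link $i$. Compute and mark the other projection.
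3. Open the left vector of link $i+1$, if it is not yet open.

When a projection is marked, every ignored link of its parity has two unopened vectors. On the event of Lemma 3, the marked point satisfies those links and is the true projection. Thus one chain call advances by only one link.

### 5.2. Fixed Point Calls

Let $T=2n_U+2$, $q=1-1/(2T)$ and $\beta=T^{-1/2}$. For random orthonormal $u_1,\dots,u_T$, define
$$S(x)=\beta u_1+q\sum_{i<T}(\langle x,u_i\rangle-\gamma)_+u_{i+1}.$$
This is a $q$-contraction. Its fixed point $z$ has coordinates $z_1=\beta$ and $z_{i+1}=q(z_i-\gamma)_+$. For small $\gamma$, they satisfy $\beta/3+\gamma\le z_i\le\beta$, so $z\in\mathbb B$. Put
$$\chi(x)=(2T)^{-1/2}\min\{\|x-z\|,1/5\}.$$
Since $q^2+1/(2T)\le1$, the lifted mapping $V_1$ is nonexpansive. Its only fixed point is $(z,0)$. With $h=\frac12\|\cdot\|^2$ and $g_j=0$, Assumption 1 holds for every $\eta$.

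At the $i$th fixed point call, mark $Px$ and then open $u_i$. On the event of Lemma 3, $S(Px)$ depends only on opened vectors. The last $T/2$ coordinates of every marked point are at most $\gamma$, so its distance from $z$ is at least $1/\sqrt{18}>1/5$. The simulator can therefore answer with the constant $\chi=(2T)^{-1/2}/5$.

By (14), the output has $r\ge1/(50\sqrt{n_U+1})$. Hence $n_U+1\ge a^2/2500$, which proves $n_U\gtrsim\mathcal N_U$.

### 5.3. Gradient Calls without Constraints

The bound $n_h\gtrsim\sqrt\kappa\,J$ is of classical type [1,2,22]. We prove it for our definition of $R$.

Take $U_i=I$, $g_j=0$, one chain with $k=n_h+2$ and $w=\sqrt\kappa$, and
$$h(x)=\tfrac12\|x-u_0\|^2+\tfrac\kappa4D(x).$$
Here $\ell_1=0$ and $h^*\le1/2$, so Assumption 1 holds. Each gradient call is simulated by one chain call.

Replace $D$ by the right side of (15), and let $z$ be the resulting minimizer. It is the image of $u_0$ under a proximal mapping that fixes $0$. Hence $z\in\mathbb B$, and $z$ also minimizes $h$. At $z$, put
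$$\phi_j=\frac\kappa{4\nu_j}(\xi_{j-1}-\xi_j-2\gamma)_+\quad(1\le j\le k),\qquad\phi_0=\sqrt w,\qquad\phi_{k+1}=0.$$
The optimality conditions are $w_j\xi_j=\phi_j-\phi_{j+1}$ for $0\le j\le k$. Also, $\xi_{j-1}\le\xi_j+2\gamma+8\phi_j/w^2$. Writing $X_j=w(\xi_j)_++\phi_j$, we obtain
$$w(\xi_{j-1})_++\phi_j\le(1+8/w)X_j+2w\gamma\qquad(1\le j\le k).$$
The left side is at least $X_{j-1}/(1+1/w)$ for $j\ge2$, and at least $\sqrt w$ for $j=1$. Since $X_k=2w\xi_k$, iteration gives
$$\sqrt w\le e^{9k/w}(2w\xi_k+2kw\gamma).$$
Thus $\langle z,u_k\rangle\ge\frac13e^{-9k/w}+\gamma$ for small $\gamma$.

The vector $u_k$ is never opened, so the output satisfies
$$h(x)-h^*\ge\tfrac12\|Px-z\|^2\ge\tfrac1{18}e^{-18k/\sqrt\kappa}.$$
Comparison with $\varepsilon_0<4^{1-J}$ proves $n_h\gtrsim\sqrt\kappa\,J$.

### 5.4. Gated Chains

Let $\eta>0$ and put $\alpha=\sqrt\eta\,a$. We construct a mapping that reveals the beginning of a chain only after the preceding chain has been traversed.

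Take integers $k\ge2$ and $m,n\ge1$, and $n$ chains of length $k$ and end weight $k$. Denote their vectors and coordinates by $u_{i,j}$ and $\xi_{i,j}$. Each chain has total weight at most $3k$. Set
$$\beta_i=\frac{e^{-(i-1)/m}}{\sqrt{12km}},\qquad\text{so that}\qquad\sum_{l\ge i}\beta_l^2\le2m\beta_i^2,\qquad3k\sum_l\beta_l^2\le\frac12.$$

Gates alone would produce a nonconvex fixed point set. To prevent this, take $K=n_U+1$ further orthonormal vectors $v_1,\dots,v_K$. Put $\zeta_l=\langle x,v_l\rangle$, let $\zeta_0=2(K+1)\gamma$, and define
$$\varphi(x)=\frac18\sum_{l=1}^K(\zeta_{l-1}-\zeta_l-2\gamma)_+^2.$$
This function is convex, has a $1$-Lipschitz gradient, and has minimum zero. Its minimizers satisfy $\zeta_K\ge2\gamma$.

Write $[t]=\min\{1,t_+\}$ and define
$$\pi_1=1,\qquad\pi_{i+1}=\max\{[4\xi_{i,k}/\beta_i-1],\,[\zeta_K-\gamma]\},\qquad\delta_i=\sqrt k\,\beta_i\,[1-\xi_{i,0}/\beta_i],$$
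$$G=\nabla\varphi-\sum_{i=1}^n\pi_i\delta_i\,u_{i,0}.$$

**Lemma 8.** *Let $\mu=\eta/64$, $S=I-\mu G$ and $\chi=\sqrt\mu\,\|G\|$. For small $\gamma$, the lifted mapping $V_1$ is quasi-nonexpansive and $(1+\eta)$-Lipschitz. Its fixed point set is $(C_G\cap\mathbb B)\times\{0\}$, where*
$$C_G=\{x:\ \varphi(x)=0,\ \xi_{i,0}(x)\ge\beta_i\text{ for all }i\}.$$

**Proof.** The two parts of $G$ are orthogonal. If $Gx=0$, then $\varphi(x)=0$, so every $\pi_i(x)$ is positive and every $\delta_i(x)$ vanishes. Thus $C_G$ is the zero set of $G$.

Let $x^\circ$ have coordinates $\xi_{i,j}=\beta_i$ and $\zeta_l=\zeta_0$, and no other nonzero coordinates. Then $x^\circ\in C_G$ and $\|x^\circ\|^2\le\frac12+K\zeta_0^2\le1$.

Let $z\in C_G$. Whenever $\delta_i(x)>0$, we have $\langle u_{i,0},z-x\rangle\ge\delta_i(x)$. Cocoercivity of $\nabla\varphi$ then gives
$$\langle Gx,x-z\rangle\ge\|\nabla\varphi(x)\|^2+\sum_i\pi_i\delta_i^2\ge\|Gx\|^2.$$
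Consequently, for $z\in C_G\cap\mathbb B$,
$$\|V_1(x,t)-(z,0)\|^2\le\|Px-z\|^2-\mu(1-\mu)\|G(Px)\|^2.$$
At a fixed point, this forces $G(Px)=0$, and hence $t=0$ and $x=Px$. This identifies the fixed point set and proves quasi-nonexpansiveness.

Under a displacement $y$, the product $\pi_i\delta_i$ changes by at most
$$|\langle y,u_{i,0}\rangle|+4|\langle y,u_{i-1,k}\rangle|+\sqrt k\,\beta_i|\langle y,v_K\rangle|,$$
where only the first term is present for $i=1$. Since $k\sum\beta_i^2\le1$, the mapping $G$ is $7$-Lipschitz. The squared Lipschitz constant of $V_1$ is therefore at most $(1+7\mu)^2+49\mu\le1+\eta$. □

At the $l$th fixed point call, mark $Px$ and then open $v_l$. On the event of Lemma 3, the terms of $\varphi$ with index above $l$ have zero gradient at $Px$, and $[\zeta_K-\gamma]=0$. If $u_{i+1,0}$ is unopened, then so is $u_{i,k}$, and $\pi_{i+1}(Px)=0$ for $\gamma\le\beta_n/4$. Hence $G(Px)$ can be computed from opened vectors. *Fixed point calls open no chain vectors.*

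Suppose that fewer than $nk$ chain calls are made and that the output is an $\varepsilon$-solution. From now on, $x$ denotes its marked projection. By (14),
$$\|Gx\|\le\bar\varepsilon:=40/\alpha.$$
The vector $u_{n,k}$ is unopened, so there is a first index $i$ with $\xi_{i,k}<\beta_i/2$. Then $\pi_l=1$ for $l\le i$, and $\sum_{l\le i}\delta_l^2\le\bar\varepsilon^2$. Assume that

$$\bar\varepsilon\le\sqrt k\,\beta_n/4. \tag{16}$$

It follows that $\xi_{l,0}\ge3\beta_l/4$ and $\delta_l=\sqrt k(\beta_l-\xi_{l,0})_+$ for $l\le i$. In particular, $\xi_{i,0}-\xi_{i,k}\ge\beta_i/4$. By Cauchy–Schwarz, the contribution $D_i$ of chain $i$ to (15) satisfies

$$D_i(x)\ge\frac{(\beta_i/4-2k\gamma)^2}{4k}\ge\frac{\beta_i^2}{100k}. \tag{17}$$

### 5.5. Proximal Calls

Use the mappings of Lemma 8 with $n=m$. Let $h=\frac12\|\cdot\|^2$, and let every $g_j$ be the indicator function of $(Q_0\times Q_1)/\sqrt2$. The point $(x^\circ,0)$ is feasible, so Assumption 1 holds. A proximal call costs at most one chain call, and $s^2=D$.

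Here $\beta_n\ge1/(10\sqrt{km})$. Thus (16) holds if $\sqrt m\le\alpha/1600$, and (17) gives $s\ge1/(100k\sqrt m)$ at the output. If $k\sqrt m\le c/200$, this contradicts $s\le1/c$. Under these two conditions, therefore, $n_g\ge km$.

For $\alpha\ge1600$, choose
$$m=\Big\lfloor\Big(\frac{\min\{c,\alpha\}}{1600}\Big)^2\Big\rfloor,\qquad k=\Big\lfloor\frac c{200\sqrt m}\Big\rfloor.$$
This gives $n_g\gtrsim c\min\{c,\alpha\}\gtrsim\mathcal N_g$.

For $\alpha<1600$, including $\eta=0$, take $m=n=1$ and $k=\lfloor c/200\rfloor$. Let every $U_i$ instead be the projection onto $(\mathbb B\cap\{\xi_{1,0}\ge\beta_1\})\times\{0\}$. This mapping uses only the initially opened vector. For $a\ge80$, the condition $r\le1/a$ forces $\xi_{1,0}\ge3\beta_1/4$ at the projected output. Hence (17) applies again, and $n_g\ge k\gtrsim\mathcal N_g$.

### 5.6. Gradient Calls with Demimetric Constraints

Use the mappings of Lemma 8 with $n=pm$, where $p\ge1$ is an integer. Put $g_j=0$ and
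$$h(x)=\tfrac12\|x\|^2+\tfrac\kappa4D(x).$$
Since $\ell_1=0$ and $h(x^\circ)\le1/2$, Assumption 1 holds. A gradient call costs one chain call, and projecting the output does not increase $h$.

The *energy* of chain $l$ is $\frac12\sum_jw_j\xi_{l,j}^2+\frac\kappa4D_l$. Let $\mathcal V(t)$ be its minimum subject to $\xi_{l,0}=t$. This function is convex and independent of $l$, and $0\le\mathcal V(t)\le\frac32kt^2$. It is thus nondecreasing on $[0,\infty)$, and its slope on $[0,\beta_l]$ is at most $\mathcal V(2\beta_l)/\beta_l\le6k\beta_l$.

Combine the minimizers defining $\mathcal V(\beta_l)$ with the coordinates $\zeta_1=\dots=\zeta_K=\zeta_0$. The resulting point lies in $C_G$ and has squared norm at most $\frac12+K\zeta_0^2\le1$. Therefore
$$h^*\le\sum_l\mathcal V(\beta_l)+\tfrac12K\zeta_0^2.$$

Suppose that $n_h<nk$ and that (16) holds. Take $x$ and $i$ as in Section 5.4. For $l<i$, the energy of chain $l$ at $x$ is at least $\mathcal V(\beta_l)-6\sqrt k\,\beta_l\delta_l$. By Cauchy–Schwarz, these losses total at most $3\bar\varepsilon$. Moreover, $\sum_{l\ge i}\mathcal V(\beta_l)\le3km\beta_i^2$. Together with (17), this gives

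$$h(x)-h^*\ge\Big(\frac\kappa{400k}-3km\Big)\beta_i^2-3\bar\varepsilon-\tfrac12K\zeta_0^2. \tag{18}$$

Now require

$$k^2m\le\frac\kappa{6000},\qquad560\sqrt m\,e^{2p}\le\alpha,\qquad2e^{2p}\le4^{J-1}. \tag{19}$$

The second condition gives $\bar\varepsilon\le e^{-2p}/(14\sqrt m)$, which implies (16). By the first condition, the first term on the right of (18) is at least $12km\beta_n^2\ge e^{-2p}$. For small $\gamma$, we obtain $h(x)-h^*>e^{-2p}/2>\varepsilon_0$, a contradiction. Thus (19) implies $n_h\ge pkm$.

It remains to choose the parameters. For $\eta=0$, Section 5.3 already gives the result. For $\eta>0$, put $b=\min\{\sqrt\kappa,\alpha\}$. Summing a geometric tail in (5) gives

$$\mathcal N_h\le\sqrt\kappa\,J+\sqrt\kappa\,b\,\min\{J,\,3+\log_2(\alpha/b)\}. \tag{20}$$

If $b<5000$, Section 5.3 again suffices. Otherwise, choose
$$m=\Big\lfloor\Big(\frac b{5000}\Big)^2\Big\rfloor,\qquad k=\Big\lfloor\sqrt{\frac\kappa{6000m}}\Big\rfloor,\qquad p=\min\Big\{\Big\lfloor\frac J4\Big\rfloor,\ 1+\Big\lfloor\frac12\ln\frac\alpha b\Big\rfloor\Big\}.$$
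Then $k\ge2$, and (19) holds because $560e^2<5000$ and $J\ge4$. The product $pkm$ is at least an absolute constant times the second term of (20), and Section 5.3 covers the first. Hence $n_h\gtrsim\mathcal N_h$, which completes the proof of Theorem 3. □

## 6. Conclusions

For the accuracy criterion of Definition 2 and in the parameter range of Theorem 3, formula (5) gives the dimension-free cost of problem (2) for each kind of evaluation. The three optimal orders can be attained together. Full acceleration is possible with nonexpansive mappings. Any fixed Lipschitz excess removes it, at both levels, once the fixed point tolerance is small enough.

These are worst-case results. The hard instances have a dimension that depends on the budgets, the absolute constants have not been optimized, and we make no claim about numerical performance. The lower bounds do not cover a single mapping with $\eta<1$.
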